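# Online Multi-Resource VNF Deployment in a Heterogeneous Cloud: The Optimal Overbooking Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—A heterogeneous cloud consists of $m$ platforms, each with its own capacities for $d$ resource types. Virtualized network functions (VNFs) arrive online, each with a demand vector that does not depend on the platform. They cannot be migrated, and they depart at unknown times. Assuming that the live VNFs always fit into the cloud, and leaving deployment costs aside, we ask by what factor an online algorithm must overbook the capacities. For every fixed $d$, we prove that the answer is
$$m^{\,1-1/\lceil d/2\rceil+o(1)}.$$
For each fixed $\varepsilon>0$, a deterministic polynomial-time algorithm comes within $\varepsilon$ of this exponent. The lower bound holds even for randomized algorithms. To our knowledge, no bound sublinear in $m$ was known for any $d\ge2$. When VNFs never depart, we show that the optimal factor is $\Theta(\log\log m)$ for two resources and $\Theta(\log m)$ for every fixed $d\ge3$.

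**Index Terms**—Network function virtualization, heterogeneous cloud, online load balancing, temporary tasks

## 1 Introduction

Firewalls, intrusion detectors and other network functions now run as software on servers with very different amounts of CPU, memory and bandwidth. An operator has to place such a function when its flow appears, without knowing how long the flow will last. Moving a stateful function later is disruptive. Some capacity must therefore be kept in reserve, and the basic question is how much.

Zheng *et al.* [1] formulated multi-resource VNF deployment in a heterogeneous cloud. Their online guarantee allows capacities to be exceeded by a factor $O(n\log n)$, which grows with the number $n$ of VNFs. A long-running cloud needs a guarantee that is independent of $n$ and survives departures. Classical load balancing settles two extreme cases. With one resource, a constant factor suffices [2]. If a VNF may consume an arbitrary amount on each platform, a factor $\Omega(m/\log m)$ is necessary [3], which almost matches the trivial bound $O(m)$. A cloud described by $d$ capacities per platform lies between these cases.

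In this paper, we determine the optimal exponent of $m$ for every fixed $d$. Throughout, demands are independent of the platform, migration is forbidden, and the live VNFs are assumed to fit at all times. We measure overbooking only, since arbitrary deployment costs bring back the near-linear lower bound (Section 3.3). Table 1 summarizes the results.

**TABLE 1. Optimal Overbooking Factor on $m$ Platforms**

| Resources | Arrivals and departures | Arrivals only |
|---|---|---|
| $d=1$ (known) | $\Theta(1)$ [2] | $\Theta(1)$ [4] |
| $d=2$ | $O(\log^2m)$ and $\Omega(\log\log m)$ | $\Theta(\log\log m)$ |
| $d=3,4$ | $m^{1/2+o(1)}$ | $\Theta(\log m)$ |
| $d=5,6$ | $m^{2/3+o(1)}$ | $\Theta(\log m)$ |
| any fixed $d\ge3$ | $m^{1-1/\lceil d/2\rceil+o(1)}$ | $\Theta(\log m)$ |

Our contributions are threefold. The first is a lower bound of $\Omega(m^{1-1/\lceil d/2\rceil})$ for randomized algorithms (Theorem 1).

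The second, and the main one, is a deterministic algorithm with overbooking $O(m^{1-1/\lceil d/2\rceil+\varepsilon})$ for any fixed $d$ and $\varepsilon>0$ (Theorem 2). It shows that the near-linear barrier of [3] disappears in every fixed dimension, and that the exponent increases only at every second resource. The same exponent follows for temporary tasks on unrelated machines whose processing times are given by a positive rank-$d$ factorization.

The third is a classification for the case without departures (Theorems 3 and 4). Two resources, such as CPU and memory, are strictly harder than one and exponentially easier than three.

## 2 Related Work

We first review load balancing with departures. For identical machines with arbitrary eligibility sets, Azar, Broder and Karlin [5] prove an $\Omega(\sqrt m)$ lower bound, and the Robin Hood algorithm of Azar *et al.* [2] matches it. Bar-Noy, Freund and Naor [6] obtain a constant ratio for a linear hierarchy of identical machines and an $\Omega(\sqrt m)$ lower bound for a tree hierarchy. Armon *et al.* [3] prove the near-linear lower bound for unrelated machines. If each task may be moved a logarithmic number of times, the ratio becomes logarithmic [7].

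Without departures, the ratio is constant on related machines and $\Theta(\log m)$ on unrelated machines [4], [8]. Im *et al.* [9] study the capacity model used here. Their $\Omega(\log m)$ lower bound uses logarithmically many resources, so it does not cover fixed $d$. Offline, low-rank scheduling is studied by Bhaskara *et al.* [10], and Maack and Jansen [11] relate it to interval restrictions.

Theorem 4 of [1] states an $\Omega(n\log n)$ lower bound on overbooking, which we do not use. It cannot hold as written: sending each VNF to the cheapest platform on which it fits alone costs at most the optimum and overbooks by at most $n$.

Several ingredients below are borrowed. Our lower bounds adapt the adversaries of [3] and [8], and encode an interval by two resources as in [11]. The comparison with the last moment at which a server was not "rich" comes from [2]. Our pools combine range trees [12] with machine smoothing in the spirit of [9]. Our shadow assignment is a simple variant of rerouting [7], and we split by degrees as in [13]. A halving of the dimension also occurs in the complexity of unions of axis-parallel cubes [14]. The new parts are the delegation algorithm of Section 4 and the product inequality that controls it (Lemma 3).

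## 3 An Optimization Framework

### 3.1 A Heterogeneous Cloud Model

Platform $i$ has a capacity vector $R_i=(R_i^1,\dots,R_i^d)$, known in advance. VNF $j$ has a demand vector $r_j=(r_j^1,\dots,r_j^d)$, revealed on arrival. All entries are positive rationals. An *event* is one arrival or one departure, and *time $\tau$* is the end of the $\tau$th event. The *utilization* of resource $k$ on platform $i$ is the sum of $r_j^k/R_i^k$ over the live VNFs deployed there.

**TABLE 2. Key Notation**

| Symbol | Meaning |
|---|---|
| $p_{ij}=\max_k r_j^k/R_i^k$ | size of VNF $j$ on platform $i$ |
| $p_j=\min_i p_{ij}$ | volume of VNF $j$ |
| $z_j=r_j/p_j$ | normalized demand |
| $S=\lceil\log_2m\rceil$ | highest level |
| $\ell=\lceil d/2\rceil-1$ | the optimal exponent is $\ell/(\ell+1)$ |

The *load* of platform $i$ is the sum of the sizes $p_{ij}$ of its VNFs. It lies between the largest utilization on $i$ and $d$ times that number. The *volume* of a set of VNFs is the sum of their volumes.

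### 3.2 Problem Formulation

An event sequence is *admissible* if, at every time, the live VNFs have a deployment with all utilizations at most 1. This deployment may change from one time to the next. An online algorithm must deploy each VNF on arrival and leave it there. Its *overbooking* is the largest utilization that ever occurs. We seek the smallest worst-case overbooking over admissible sequences on at most $m$ platforms. For a randomized algorithm we take the expectation on a fixed sequence. Constants may depend on $d$.

At every time, an admissible sequence has an assignment with all sizes at most 1 and all loads at most $d$. In particular,
$$\text{the live VNFs have volume at most } dm. \tag{1}$$

**Lemma 1.** *An assignment with sizes at most 1 and loads at most $A$ can be changed into one with loads at most $2A$ that uses only pairs with $p_{ij}\le\min\{1,2^Sp_j\}$.*

**Proof.** The VNFs assigned with $p_{ij}>2^Sp_j$ have volume at most $Am/2^S\le A$. Move each of them to a platform on which its size is $p_j$. □

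In both algorithms we first round capacities up and demands down to powers of two. This preserves admissibility and changes utilizations by a factor of at most 4.

### 3.3 Hardness Analysis

**Theorem 1.** *For fixed $d$, every randomized online algorithm has expected overbooking $\Omega(m^{1-1/\lceil d/2\rceil})$ on some admissible sequence with departures. The sequence has polynomial length and can be served offline within the capacities without migration.*

**Proof.** The claim is trivial for $\ell=0$, so let $\ell\ge1$. We use $2\ell+1\le d$ resources, named $0$ and $t^+,t^-$ for $1\le t\le\ell$. A spare resource duplicates resource 0. Fix an integer $g\ge2$ and put
$$Q=g^\ell,\qquad K=Q^2,\qquad c_t=g^{\ell-t}\quad(0\le t\le\ell).$$

Tier 0 is a single platform, the hub. Tier $t\ge1$ has platforms $(t,a)$ for $0\le a<gQ$. Every platform of tier $t$ has capacity $c_t$ in resource 0. Platform $(t,a)$ has capacities $QK^a$ and $QK^{-a}$ in resources $t^+$ and $t^-$. All other capacities equal $QK^{gQ}$.

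A VNF of type $(a_1,\dots,a_\ell)$ demands 1 of resource 0, $K^{a_t}$ of resource $t^+$, and $K^{-a_t}$ of resource $t^-$. Its *designated* platforms are the hub and the platforms $(t,a_t)$. On these, it uses at most a $1/Q$ fraction of each resource other than 0, so only resource 0 can bind. On any other platform it has size at least $Q$.

The adversary gives each VNF a mark in $\{0,\dots,\ell\}$. Let $n_t$ be the number of live VNFs with mark $t$. While $n_t<Qc_t$ for all $t$, the adversary does the following.

1. It releases a VNF with $a_{t+1}=\lfloor n_t/c_{t+1}\rfloor<gQ$ for $0\le t<\ell$.
2. If the algorithm uses a non-designated platform with probability at least $1/2$, the adversary marks the VNF with 0 and stops. The expected overbooking is then at least $Q/2$.
3. Otherwise the designated platform of some tier $t$ is used with probability at least $1/(2\ell+2)$. The VNF gets mark $t$, and all VNFs with larger marks depart.

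These choices depend only on probabilities, so they define a fixed sequence. The vector $(n_0,\dots,n_\ell)$ increases lexicographically, so there are polynomially many rounds.

Unless the adversary stops in step 2, it reaches $n_t=Qc_t$ for some $t$. All live VNFs with mark $t$ have the same designated platform in tier $t$. Indeed, for $t\ge1$ they all depart whenever $n_{t-1}$ changes. That platform has expected utilization at least $Q/(2\ell+2)$.

Offline, put a VNF with mark $t<\ell$ on its designated platform of tier $t+1$. Live VNFs with mark $t$ saw distinct values of $n_t$ on arrival, so at most $c_{t+1}$ of them share a platform. Put the VNFs with mark $\ell$ on the hub. At most $Qc_\ell=c_0$ of them are live at once, so all capacities are respected.

There are $\ell g^{\ell+1}+1$ platforms. Taking $g$ as large as possible gives $Q=\Omega(m^{\ell/(\ell+1)})$. □

This construction also explains why we exclude arbitrary costs. Take $g=2$, keep only resource 0, and charge cost 0 on designated platforms and 1 elsewhere. A deterministic algorithm with any finite cost ratio must use designated platforms. It then overbooks by $2^\ell=\Omega(m/\log m)$, as in [3].

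## 4 An Online Algorithm with Departures

The algorithm first offers a VNF to its largest virtual server. A server that has taken its quota delegates further VNFs to a *block* of other servers, which may delegate in turn. To obtain overbooking about $\rho$, each delegation to a block $B$ multiplies the quota by $\rho/|B|$. We will show that the sizes of $\ell+1$ successive blocks have product at most about $m^\ell$. Hence $\rho^{\ell+1}\approx m^\ell$ suffices.

Fix $\delta\in(0,1)$ and put $\kappa=\lceil m^\delta\rceil$. The notation $\tilde O$ hides constants and powers of $\log m$ that depend only on $d$ and $\delta$. We may assume that $m$ is large in terms of $d$ and $\delta$, since by (1) always choosing the smallest size gives overbooking $O(m)$. The algorithm has four steps.

*Step 1. Constructing Virtual Servers.* For each platform $i$ and each *level* $s\in\{0,\dots,S\}$, create a *copy* $(i,s)$ with capacity $2^{-s}$ and position $2^sR_i$. VNF $j$ is *eligible* on this copy if $p_{ij}\le2^sp_j\le1$. Equivalently, $z_j\le2^sR_i$ coordinatewise and $p_j\le2^{-s}$.

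Let $\operatorname{rk}_k(v)$ be the number of distinct $k$th coordinates of positions that are smaller than $v$. The *code* $\zeta_j$ of VNF $j$ has coordinates $2\operatorname{rk}_k(z_j^k)$. The code $\xi$ of copy $(i,s)$ has coordinates $2\operatorname{rk}_k(2^sR_i^k)+1$. Then $z_j\le2^sR_i$ holds exactly when $\zeta_j<\xi$ in every coordinate. Write each coordinate with $L=O(\log m)$ bits, most significant first.

For $x\in(\{0,1\}^L)^d$ and $h\in\{0,\dots,L\}^d$, let $x|h$ consist of the first $h_k$ bits of each coordinate $k$. We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. If $\zeta<\xi$ in every coordinate, their *split* is the vector $h$ of lengths of their longest common prefixes. Bit $h_k+1$ of coordinate $k$ is then 0 in $\zeta$ and 1 in $\xi$.

A *pool* $P$ of level $s$ and generation $e$ is a list of $\kappa^e$ copies of level $s$, with repetitions allowed. The entries of the list are its *slots*. Its capacity is $\kappa^e2^{-s}$, and its code $\xi(P)$ is the coordinatewise minimum of the codes of its slots. A VNF is eligible on $P$ if it is eligible on every slot.

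The pools of generation 0 are the single copies. To obtain the next generation, do the following separately for each level, each $h\in\{0,\dots,L-1\}^d$ and each coordinate $k$.

- Partition the current pools into *$(h,k)$-lanes* according to the first $h_{k'}+1$ bits of every coordinate $k'\ne k$.
- Sort each lane by decreasing $k$th coordinate, and cut it into consecutive groups of $\kappa$ pools. The last group may be incomplete.
- Concatenate each complete group into a new pool. Pools made for different $(h,k)$ count as distinct.

A *server* is a pair $u=(P,h)$ such that, for every $k$, bit $h_k+1$ of the $k$th coordinate of $\xi(P)$ is 1 and $P$ is among the first $\kappa$ pools of its $(h,k)$-lane. It inherits the code $\xi(u)$ and capacity $c(u)$ of $P$, and has its own set of the slots of $P$. Its *kind* is $t=(s,e,h)$, and we write $h(u)=h(t)=h$. Servers of one kind have equal capacity. For a set $Y$ of servers, $c(Y)$ is its total capacity. Finally, let
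$$N(j)=\{\text{servers }(P,h):\ j\text{ is eligible on }P\text{ and }h\text{ is the split of }\zeta_j\text{ and }\xi(P)\}.$$
Let $\mu$ be the maximum of $dm$ and the number of servers.

*Step 2. Constructing Contexts and Blocks.* All ties below are broken in a fixed order. Given VNF $j$, let $u_0$ be a server of largest capacity in $N(j)$, which is nonempty by Lemma 2 below. Let $i$ be the platform of the first slot of $u_0$, and let $k$ attain the maximum in the definition of $p_{ij}$. The *root* of $j$ is $(u_0,k,\zeta_j^k)$, and $k$ is its *pinned* coordinate. We have $z_j^k=R_i^k\,p_{ij}/p_j$ and $p_{ij}/p_j\in\{1,2,4,\dots,2^S\}$. Therefore
$$\text{each server occurs in at most }d(S+1)\text{ roots.} \tag{2}$$

A *context* $C$ of depth $a\ge0$ consists of the root of some possible VNF $j$, followed by servers $u_1,\dots,u_a\in N(j)$. Every such $j$ is *compatible* with $C$. The *host* of $C$ is $u_a$, and $C+u$ denotes $C$ with $u$ appended.

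Define a vector $H(C)$ as follows. For a root, it is $L$ in the pinned coordinate and 0 elsewhere. In general, $H(C+u)=H(C)\vee h(u)$. Since $\zeta_j|h(u)=\xi(u)|h(u)$ for $u\in N(j)$, all VNFs compatible with $C$ have the same prefixes $\zeta_j|H(C)$.

For a kind $t$, a vector $H\in\{0,\dots,L\}^d$ and $x\in(\{0,1\}^L)^d$, define the *cell*
$$\Gamma(t,H,x)=\{u\text{ of kind }t:\ \xi(u)|(H\wedge h(t))=x|(H\wedge h(t))\}.$$
For fixed $t$ and $H$, distinct cells are disjoint.

We refine cells by looking ahead. A *plan* is a list
$$\sigma=(H;\ t_1;\ (t_2,\nu_2),\dots,(t_q,\nu_q)),\qquad1\le q\le\ell+1,$$
in which the $t_b$ are kinds and the $\nu_b\in[1,\mu]$ are powers of two. Call $y\in(\{0,1\}^L)^d$ *$\sigma$-heavy* if
$$|\Gamma(t_b,\ H\vee h(t_1)\vee\dots\vee h(t_{b-1}),\ y)|\ge\nu_b\qquad(2\le b\le q).$$
Let $X_\sigma$ be the set of servers $u$ of kind $t_1$ such that $\xi(u)|h(t_1)=y|h(t_1)$ for some $\sigma$-heavy $y$. The *blocks* are the nonempty sets $X_\sigma\cap\Gamma(t_1,H,x)$. Taking $q=1$ shows that every nonempty cell is a block.

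Let $\mathcal B(C)$ be the family of blocks obtained with $H=H(C)$ and $x=\zeta_j$, where $j$ is compatible with $C$. It does not depend on the choice of $j$, and it covers $N(j)$. Let $B(C,u)$ be a smallest block in $\mathcal B(C)$ that contains $u$.

*Step 3. Maintaining a Shadow Assignment.* The algorithm keeps a fictitious assignment in which VNFs may move. It is used only to decide when to delegate.

Each server $u$ has one bin in each *layer* $1,2,\dots$. A bin is *open* if it contains volume less than $2d\kappa\,c(u)$. An arriving VNF $j$ enters an open bin of a server in $N(j)$, in the lowest possible layer. After a departure, as long as some VNF $j$ has an open bin of a server in $N(j)$ in a lower layer than its own, we move it there. The server of its bin is its *shadow server*. The shadow server of a VNF changes only when its layer decreases.

*Step 4. Delegation.* Put $\Lambda=\lceil2/\delta\rceil$ and $\gamma=3d\kappa\Lambda$. Let $\rho$ be the least positive integer with
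$$\rho^{\ell+1}\ge2\gamma\kappa(2\mu)^\ell. \tag{3}$$
A root $C$ with host $u_0$ has *quota* $T(C)=\rho\,c(u_0)$. Longer contexts have quotas
$$T(C+u)=T(C)\cdot\frac{\rho}{|B(C,u)|}. \tag{4}$$

Each live VNF is *held* by one context and is deployed on the host of that context. Neither ever changes. A server $u$ is *rich* if the volume deployed on it is at least $\rho\,c(u)$. By (1), the rich servers always have total capacity at most $\mu/\rho$.

A VNF held by $C$ *points to* the block $B(C,v)$, where $v$ is its current shadow server. The pair $(C,B)$ is *hot* if the VNFs held by $C$ that point to $B$ have volume at least $T(C)$. When a pair becomes hot, it records the set $F(C,B)$ of servers that are rich at that time. This record stays fixed while the pair stays hot.

**Algorithm 1. Online Deployment by Delegation**

```
 1  Construct the servers and the blocks
 2  for each event do
 3      if a VNF j arrives then
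 4          C ← the root of j
 5          while some u ∈ N(j) has (C,B(C,u)) hot and u ∉ F(C,B(C,u)) do
 6              C ← C + u
 7          Let C hold j, and put j in a slot of least volume of the host of C
 8          Deploy j on the platform of that slot
 9      else remove the departing VNF
10      Update the shadow assignment
11      Recompute the rich servers and the hot pairs
12      Record F(C,B) for every pair that has just become hot
```

We now analyze the algorithm, starting with the servers.

**Lemma 2.** *The following statements hold.*

*(a) There are $\tilde O(m)$ servers and $\tilde O(1)$ kinds, and each platform supplies $\tilde O(1)$ slots. Each server lies in $\tilde O(1)$ blocks, and $|\mathcal B(C)|=\tilde O(1)$.*

*(b) At every time, each live VNF $j$ can be assigned to a server in $N(j)$ so that every server $u$ receives volume at most $2d\,c(u)$. Moreover, $N(j)$ contains a server of capacity at least 1.*

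*(c) Fix a kind $t$, a coordinate $k$, and the first $h(t)_{k'}$ bits of every coordinate $k'\ne k$. At most $\kappa$ servers of kind $t$ have these bits.*

**Proof.** (a) Each pool is used in at most $dL^d\le\sqrt\kappa$ pools of the next generation. So each level has at most $m\kappa^{-e/2}$ pools of generation $e$, and $e\le2/\delta$. A copy fills at most $(dL^d)^e$ slots of pools of generation $e$. Each pool gives at most $L^d$ servers. This proves the first sentence. There are consequently $\tilde O(1)$ plans. The blocks of one plan are disjoint, and each plan contributes at most one block to $\mathcal B(C)$.

(b) Take the assignment of Lemma 1. If it sends $j$ to $i$, send $j$ to the copy $(i,s)$ with $2^s=p_{ij}/p_j$. Each copy receives volume at most $2d$ times its capacity.

Now process the generations in order. Suppose that $j$ has reached pool $P$, and let $h$ be their split. If $(P,h)$ is a server, assign $j$ to it. Otherwise, for some $k$, the pool $P$ is not in the first group of its $(h,k)$-lane. Move $j$ to the pool made from the preceding group of that lane.

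The members of that group exceed $\zeta_j$ in each coordinate $k'\neq k$, because they share the first $h_{k'}+1$ bits with $\xi(P)$. They exceed it in coordinate $k$ by the sorting. So $j$ remains eligible. A new pool receives VNFs from at most $\kappa$ pools, each with $1/\kappa$ of its capacity. The factor $2d$ is therefore preserved, and the process ends because there are finitely many generations.

For the last claim, start the same process at a copy $(i,0)$ with $p_{ij}=p_j$. The capacity starts at 1 and never decreases.

(c) The next bit of every coordinate is 1 for all these servers. Their pools therefore lie in one $(h(t),k)$-lane, and they are among its first $\kappa$ pools. □

The next lemma is where the exponent comes from.

**Lemma 3.** *Let $C_0$ be the root of $j$, let $u_1,\dots,u_{\ell+1}\in N(j)$, and put $C_a=C_{a-1}+u_a$. Then*
$$\prod_{a=1}^{\ell+1}|B(C_{a-1},u_a)|\le\kappa(2\mu)^\ell.$$

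**Proof.** Let $t_a$ be the kind of $u_a$. Write $h^a=h(u_a)$, $H^a=H(C_{a-1})$ and $n_a=|\Gamma(t_a,H^a,\zeta_j)|$. This cell belongs to $\mathcal B(C_{a-1})$ and contains $u_a$, so
$$|B(C_{a-1},u_a)|\le n_a\le\mu. \tag{5}$$

Say that index $a$ *owns* coordinate $k$ if $h^a_k>H^a_k$ and $h^a_k>h^b_k$ for every $b>a$. Since $H^b\ge h^a$ for $b>a$, a coordinate has at most one owner. The pinned coordinate has none. As $d-1<2(\ell+1)$, some index $a$ owns at most one coordinate. Fix this $a$.

Let $\nu_b$ be the largest power of two that is at most $n_b$, and take the plan
$$\sigma=(H^a;\ t_a;\ (t_{a+1},\nu_{a+1}),\dots,(t_{\ell+1},\nu_{\ell+1})).$$
The code $\zeta_j$ is $\sigma$-heavy. Hence $B'=X_\sigma\cap\Gamma(t_a,H^a,\zeta_j)$ is a block of $\mathcal B(C_{a-1})$ that contains $u_a$.

For each $u\in B'$, choose a $\sigma$-heavy $y$ with $y|h^a=\xi(u)|h^a$. Call the list of cells $\Gamma(t_b,H^b,y)$, $b>a$, the *signature* of $u$. For each $b$, the possible cells are disjoint and have more than $n_b/2$ members each. So there are at most $\prod_{b>a}(2\mu/n_b)$ signatures.

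Let $k$ be a coordinate that $a$ does not own. We claim that the signature determines the first $h^a_k$ bits of the $k$th coordinate of $\xi(u)$. There are two cases.

- If $h_k^a\le H^a_k$, these bits equal those of $\zeta_j$, because $u\in\Gamma(t_a,H^a,\zeta_j)$.
- Otherwise $h^b_k\ge h^a_k$ for some $b>a$, and also $H^b_k\ge h^a_k$. The nonempty cell $\Gamma(t_b,H^b,y)$ determines $y|(H^b\wedge h^b)$, which includes these bits.

By Lemma 2(c), at most $\kappa$ members of $B'$ share a signature. Thus
$$|B(C_{a-1},u_a)|\le|B'|\le\kappa\prod_{b>a}\frac{2\mu}{n_b}.$$
By (5), each factor with index $b<a$ is at most $\mu$, and each factor with index $b>a$ is at most $n_b$. The whole product is at most $\mu^{a-1}\kappa(2\mu)^{\ell+1-a}\le\kappa(2\mu)^\ell$. □

**Lemma 4.** *The shadow assignment uses at most $\Lambda$ layers and puts volume at most $\gamma\,c(u)$ on each server $u$.*

**Proof.** Fix a time. Let $W_\lambda$ be the volume in layers $\lambda$ and above. Let $Y_\lambda$ be the set of servers whose bin in layer $\lambda$ is not open, so that $c(Y_\lambda)\le W_\lambda/(2d\kappa)$. The update rule ensures that every VNF $j$ above layer $\lambda$ has $N(j)\subseteq Y_\lambda$. Lemma 2(b) gives
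$$W_{\lambda+1}\le2d\,c(Y_\lambda)\le W_\lambda/\kappa.$$
If layer $\lambda+1$ is occupied, then $Y_\lambda\ne\emptyset$, and (1) gives $2^{-S}\le c(Y_\lambda)\le m/(2\kappa^\lambda)$. Hence $\kappa^\lambda<m^2$ and $\lambda+1\le\Lambda$.

A bin receives VNFs only while it is open, and $p_j\le c(u)$ for $u\in N(j)$. So each bin contains volume at most $3d\kappa\,c(u)$. □

**Lemma 5.** *No context of depth $\ell$ belongs to a hot pair, so only contexts of depth at most $\ell$ hold VNFs. These contexts have $T(C)\ge1$. Those of depth less than $\ell$ have $T(C)\ge\mu/\rho$.*

**Proof.** Suppose that $(C,B)$ is hot and $C$ has depth $\ell$. Some VNF $j$ held by $C$ has a shadow server $v\in N(j)$ with $B(C,v)=B$. All VNFs that point to $B$ have their shadow servers in $B$. By Lemma 4 and the choice of $u_0$,
$$T(C)\le\gamma|B|\,c(v)\le\gamma|B|\,c(u_0).$$
On the other hand, apply Lemma 3 with $u_{\ell+1}=v$. Together with (3) and (4), it gives
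$$T(C)\ge\frac{\rho^{\ell+1}|B|\,c(u_0)}{\kappa(2\mu)^\ell}\ge2\gamma|B|\,c(u_0),$$
a contradiction.

Since $c(u_0)\ge1$, a context of depth $a$ has $T(C)\ge\rho^{a+1}/\mu^a$. By (3), $\rho^{b+1}\ge\mu^b$ for $0\le b\le\ell$. Taking $b=a$ and $b=a+1$ gives the two bounds. □

**Lemma 6.** *At every time, each context $C$ holds volume $\tilde O(\gamma)\,T(C)$.*

**Proof.** Write $T=T(C)$. Let $V_\lambda$ be the supremum, over all times, of the volume held by $C$ in shadow layers $\lambda$ and above. Then $V_{\Lambda+1}=0$.

Fix a time $\tau$, a layer $\lambda$ and a block $B\in\mathcal B(C)$. Let $J$ be the set of VNFs that, at time $\tau$, are held by $C$, lie in layer $\lambda$ and point to $B$. If $(C,B)$ is not hot, $J$ has volume less than $T$. Otherwise let $\tau_0<\tau$ be the last time at which the pair was not hot. We divide $J$ into four parts.

1. VNFs that were live at $\tau_0$ and have not changed layer since. They pointed to $B$ at $\tau_0$, so their volume is less than $T$.
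2. Other VNFs that were live at $\tau_0$. They were then above layer $\lambda$, so their volume is at most $V_{\lambda+1}$.
3. A VNF that arrived in event $\tau_0+1$. Its volume is at most $1\le T$.
4. VNFs that arrived later.

A VNF $j$ in part 4 stopped at $C$ while $(C,B)$ was hot, with the record $F(C,B)$ made at time $\tau_0+1$. By line 5, every $u\in N(j)$ with $B(C,u)=B$ lies in this record. In particular, the current shadow server of $j$ does. By Lemmas 4 and 5, part 4 has volume at most
$$\gamma\,c(F(C,B))\le\gamma\mu/\rho\le\gamma T.$$

Summing over the blocks gives
$$V_\lambda\le V_{\lambda+1}+|\mathcal B(C)|\big((\gamma+2)T+V_{\lambda+1}\big).$$
Hence $V_1\le(1+|\mathcal B(C)|)^\Lambda(\gamma+2)T$. This is $\tilde O(\gamma)T$, because $\Lambda$ is a constant. □

**Theorem 2.** *Fix $d$ and $\varepsilon\in(0,1)$. With $\delta=\varepsilon/5$, Algorithm 1 has overbooking $O(m^{1-1/\lceil d/2\rceil+\varepsilon})$ on every admissible sequence of arrivals and departures. It is deterministic and takes polynomial time per event.*

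**Proof.** We first bound the volume deployed on a server $u$ at a time $\tau$. We may assume that $u$ is rich. Let $\tau_0<\tau$ be the last time at which it was not. The VNFs on $u$ that arrived by event $\tau_0+1$ have volume at most $(\rho+1)c(u)$. By (2) and Lemma 6, the roots hosted by $u$ hold volume $\tilde O(\gamma\rho)\,c(u)$.

Any other VNF on $u$ arrived after event $\tau_0+1$ and is held by a context $C+u$. On its arrival, $(C,B(C,u))$ was hot and its record did not contain $u$. Since $u$ has been rich from time $\tau_0+1$ on, that record was made no later than $\tau_0$. The pair stayed hot from then until the arrival. It was therefore hot at time $\tau_0$.

Fix a block $B$ that contains $u$. Distinct contexts hold disjoint sets of VNFs, so Lemma 4 at time $\tau_0$ gives
$$\sum_{C:\ (C,B)\text{ hot at }\tau_0}T(C)\le\gamma|B|\,c(u).$$
By (4), the quotas $T(C+u)$ of those among these contexts with $B(C,u)=B$ sum to at most $\gamma\rho\,c(u)$. Only $\tilde O(1)$ blocks contain $u$. By Lemma 6, the volume on $u$ is at most $\beta\,c(u)$ at all times, where $\beta=\tilde O(\gamma^2\rho)$.

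We now return to the platforms. Line 7 chooses a slot of least volume, so a slot of level $s$ never contains volume above $(\beta+1)2^{-s}$. Its VNFs have $p_{ij}\le2^sp_j$, so it adds at most $\beta+1$ to the load of its platform $i$. Each platform supplies $\tilde O(1)$ slots. We have $\gamma=O(\kappa)$ and $\rho=\tilde O(\kappa^2m^{\ell/(\ell+1)})$, so the overbooking is
$$\tilde O\big(\kappa^4m^{\ell/(\ell+1)}\big)=O\big(m^{\ell/(\ell+1)+\varepsilon}\big).$$

For the running time, there are $2^{dL}=m^{O(d)}$ possible codes, so the blocks can be found by enumeration. Only contexts that hold a live VNF can be hot. Every shadow move lowers a layer, and the loop in line 5 runs at most $\ell$ times. □

*Discussions.* Theorem 2 extends in three ways.

First, admissibility can be dropped if we compare with the peak of the optimal maximum utilization. After each event, apply the 2-approximation for unrelated machines [15] to the sizes $p_{ij}$. This gives an estimate between the current optimum and $2d$ times it. Whenever the estimate exceeds the current scale, set the scale to twice the estimate. Serve new arrivals by a fresh run of Algorithm 1, with capacities multiplied by that scale. The scales grow geometrically, so we lose a factor of at most $8d$.

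Second, consider unrelated machines with processing times given in the form $\sum_{k=1}^d r_j^k/R_i^k$. The total processing time on a machine is within a factor $d$ of its largest utilization. The optimal competitive ratio for temporary tasks in this model is therefore also $m^{1-1/\lceil d/2\rceil+o(1)}$.

Third, up to $d-1$ of the coordinates may be threshold requirements that are not consumed, such as a security level or a cap on the price of the platform. Set $p_{ij}=\infty$ when a threshold fails. Append the thresholds to $z_j$, and append the platform's attributes, unscaled, to the positions of its copies. The pinned coordinate is still a consumable resource, and the proof is unchanged.

## 5 An Online Algorithm for Two Resources

For two resources we can replace $m^\varepsilon$ by a much smaller bound. We use the following result of Aspnes *et al.* [4]. On $D\ge2$ unrelated machines without departures, given an upper bound $A$ on the optimal maximum load, a deterministic online algorithm achieves maximum load $O(A\log D)$.

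**Theorem 3.** *For $d=2$, there are deterministic polynomial-time online algorithms with overbooking $O(\log\log m)$ on admissible sequences without departures, and $O(\log^2m)$ on all admissible sequences.*

**Proof.** We first smooth the cloud. Sort each class of platforms with equal first capacity by decreasing second capacity. Lower the capacity vector of the platform of rank $x$ to that of rank $2^{\lceil\log_2x\rceil}$, and discard the platform if that rank does not exist. The new platform of rank $\lceil x/2\rceil$ dominates the old platform of rank $x$. Moving VNFs accordingly increases no size and at most doubles the maximum load. Repeat this operation with the resources exchanged.

Call the remaining distinct capacity vectors *types*. The second operation creates no new type, so at most $S+1$ types share any given value of either coordinate. From now on, sizes and volumes refer to the smoothed cloud. Call type $w$ *usable* for $j$ if $p_{wj}\le\min\{1,2^Sp_j\}$. By Lemma 1, the live VNFs always have an assignment to usable platforms with loads at most 16.

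Delete every type that is exceeded in both coordinates, by a factor greater than $2^S$, by another type. Such a type is never usable. Sort the other types $w=(w^1,w^2)$ by their *slope* $w^2/w^1$. We claim that the usable types of any VNF $j$ lie among
$$D=2(2S+1)(S+1)$$
consecutive types.

Let $w$ lie between the first and last usable types, inclusive. Suppose that its slope is at least that of $z_j$, and choose a usable type $u$ whose slope is at least that of $w$. Resource 1 determines the size of $j$ on both types. Hence $w^1\le z_j^1$ and $u^1\ge2^{-S}z_j^1$. Since $u^2/w^2\ge u^1/w^1$ and $w$ was not deleted, we have $u^1\le2^Sw^1$. Thus
$$2^{-2S}z_j^1\le w^1\le z_j^1,$$
which leaves at most $(2S+1)(S+1)$ possibilities for $w$. Smaller slopes are symmetric, and the claim follows.

Form windows of $2D$ consecutive types, starting every $D$ positions. Each type lies in at most two windows. Send each VNF to a window that contains all its usable types. Within a window, treat a type $w$ with $n_w$ platforms as one unrelated machine. VNF $j$ has size $p_{wj}/n_w$ on it if $w$ is usable, and is forbidden otherwise. The optimal maximum load in each window is at most 16.

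Without departures, the algorithm of [4] gives load $O(\log D)$ in each window. With departures, choose the machine of smallest size. The live sizes in a window then sum to at most $32D$.

Finally, deploy each VNF on a least loaded platform of the chosen type. The load of a platform exceeds the peak average load of its type by at most 1. □

**Theorem 4.** *On admissible sequences without departures, the optimal overbooking is $\Theta(\log\log m)$ for $d=2$ and $\Theta(\log m)$ for each fixed $d\ge3$. This holds for both deterministic and randomized algorithms.*

**Proof.** The upper bounds follow from Theorem 3 and from [4] applied to the sizes $p_{ij}$.

For the lower bounds, let $G=2^q$. We construct classes of platforms $x=1,\dots,G$, and a *batch* of VNFs for each interval $[a,b]$ of classes.

- For $d=3$, class $x$ is one platform with capacities $(1,G^x,G^{-x})$. The batch is one VNF with demand $(1,G^a,G^{-b})$. For larger $d$, duplicate a resource.
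- For $d=2$, class $x$ has $G^x$ platforms with capacities $(G^{-x},G^{G+(G+1)x})$. The batch has $G^b$ VNFs with demand $(G^{-b},G^{(G+1)a})$.

In both cases, each class has total capacity 1 in resource 1, and each batch has total demand 1 in it. Any class $x\in[a,b]$ can host the batch. For $d=2$, each of its platforms takes $G^{b-x}\le G^G$ of the VNFs. On a platform outside these classes, a single VNF of the batch has size at least $G$.

We apply the halving adversary of [8]. Let $I_0=[1,G]$. In round $t=0,\dots,q-1$, release $|I_t|/2$ batches for $I_t$. If the algorithm places some of their VNFs outside $I_t$ with probability at least $1/2$, stop. The expected overbooking is then at least $G/2$. Otherwise, the expected use of resource 1, averaged over the classes of $I_t$, grows by at least $1/4$. Let $I_{t+1}$ be the half of $I_t$ with the larger expected use.

After $q$ rounds, one class has expected use at least $q/4$. Offline, the batches of round $t$ fit on $I_t\setminus I_{t+1}$, or on either half of $I_t$ in a round where we stop. The clouds have $G$ platforms for $d\ge3$ and at most $2G^G$ platforms for $d=2$. So we can take $q=\Omega(\log m)$ and $q=\Omega(\log\log m)$, respectively. □

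## 6 Conclusion

For a fixed number $d$ of resources and platform-independent demands, online deployment with departures and without migration has optimal overbooking $m^{1-1/\lceil d/2\rceil+o(1)}$. Without departures, we determined the optimal factor up to constants.

These are worst-case results. The lower bounds use capacities that range over many orders of magnitude, and the hidden factors in Theorem 2 are large. It remains open whether the factor $m^{o(1)}$ can be made polylogarithmic for $d\ge3$, and what the exact order is for two resources with departures.
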